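# A SHORT PROOF OF GLOBAL CONVERGENCE FOR INEXACT NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbf R^n\to\mathbf R^n$ be continuously differentiable. Eisenstat and Walker proved that if an infinite sequence of inexact Newton iterates satisfies their sufficient decrease condition at levels $\eta_k$ with $\sum(1-\eta_k)=\infty$, then $F(x_k)\to0$, and any limit point at which $F'$ is invertible is a zero of $F$ and the limit of the whole sequence. We give a short proof under the same hypotheses. It consists of a telescoping sum and one identity for the error, and it needs no lemmas. We also give short proofs of their theorems on minimum reduction and trust level methods, which assume a bound on the trial steps near a limit point, and on backtracking, which assumes that $F'$ is invertible at a limit point.

**Key words.** inexact Newton methods, global convergence, limit points, backtracking

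**AMS subject classification.** 65H10

## 1. Introduction

Let $F:\mathbf R^n\to\mathbf R^n$ be continuously differentiable, and suppose that we wish to solve

$$F(x)=0. \tag{1.1}$$

An inexact Newton method, in the sense of Dembo, Eisenstat, and Steihaug [4], moves from $x_k$ to $x_k+s_k$, where the linear residual $F(x_k)+F'(x_k)s_k$ need only be small relative to $F(x_k)$. Eisenstat and Walker [5] globalized such methods by requiring a sufficient decrease of $\|F\|$ as well. Their basic result [5, Theorem 3.4] says that if the required relative decreases have an infinite sum, then $F(x_k)\to0$ and the iterates converge to any limit point at which $F'$ is invertible. Our aim is to simplify its proof.

The issue is to prevent the iterates from repeatedly leaving the neighborhood of such a limit point $x_*$. The proof in [5, Theorem 3.3] bounds $F'(x)^{-1}$ near $x_*$ and deduces a bound on the steps. It also establishes an error bound $\|x-x_*\|\le C\|F(x)\|$. These facts, with the monotonicity of $\|F(x_k)\|$, trap the iterates in the intersection of a ball and a level set.

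The shortest alternative known to us uses a lemma of Moré and Sorensen [7, Lemma 4.10]; see also Facchinei and Pang [6, §8.3]. The lemma says that a sequence in $\mathbf R^n$ converges to an isolated limit point if the steps tend to zero along every subsequence converging to that point. This route still requires the bounds on the inverses and the steps. It also requires a proof that $x_*$ is an isolated zero, and the lemma itself rests on a compactness argument.

We avoid these intermediate results by estimating the next error directly. Near $x_*$, the next error is at most half the current error plus a multiple of the linear residual. Once the residuals are small enough, the iterates therefore cannot leave a given small ball about $x_*$. Since $x_*$ is a limit point, they visit that ball after this time.

Estimates of this kind are standard in the *local* theory. Our identity (3.2) is an inverse-free form of the error expansion in [4]. Ramos, Gameiro, and Nolasco [8, Theorem 2] use a perturbed contraction to treat errors that tend to zero, under Kantorovich-type hypotheses at the starting point, and Cunis and Kolmanovsky [3] study perturbed Newton methods in terms of input-to-state stability. The contribution here is the observation that one such estimate replaces all of the intermediate results in the global theorem.

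In §2, we state the algorithm, and in §3 we prove the theorem. In §§4 and 5, we treat the two principal results of [5] in which divergence of the sum is not assumed, namely its Theorems 5.2 and 6.1. In §6, we compare the proofs. No result of the cited papers is used in any proof below.

**Preliminaries.** We fix any norm on $\mathbf R^n$ and use the induced norm for matrices. A point is a *limit point* of $\{x_k\}$ if each of its neighborhoods contains $x_k$ for infinitely many $k$. Given a sequence $\{x_k\}$ and a point $x_*$, we write

$$s_k\equiv x_{k+1}-x_k,\qquad r_k\equiv F(x_k)+F'(x_k)s_k,\qquad f_k\equiv\|F(x_k)\|,\qquad e_k\equiv x_k-x_*.$$

Continuous differentiability is the only standing assumption on $F$.

## 2. The global inexact Newton method

The general method of [5] is the following.

**Algorithm GIN** (global inexact Newton method [5]).

> Fix $x_0$ and $t\in(0,1)$. For $k=0,1,\ldots$, select $\eta_k\in[0,1)$ and $x_{k+1}$ so that
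>
> $$\|r_k\|\le\eta_kf_k \tag{2.1}$$
>
> and
>
> $$f_{k+1}\le[1-t(1-\eta_k)]f_k. \tag{2.2}$$

The number $\eta_k$ is called the *level* of the step. A suitable step need not exist, so, as in [5], the convergence theorems concern runs that produce an infinite sequence.

## 3. The convergence theorem

**Theorem 3.1** (global convergence of Algorithm GIN [5, Theorem 3.4]). *Let $\{x_k\}$ be an infinite sequence produced by Algorithm GIN, with $\sum_{k\ge0}(1-\eta_k)=\infty$. Then $F(x_k)\to0$. Moreover, if the sequence has a limit point $x_*$ with $F'(x_*)$ invertible, then $F(x_*)=0$ and $x_k\to x_*$.*

*Proof.* By (2.2), $0\le t(1-\eta_k)f_k\le f_k-f_{k+1}$. Hence $\{f_k\}$ is nonincreasing and

$$\sum_{k\ge0}(1-\eta_k)f_k\le f_0/t. \tag{3.1}$$

Since $\sum(1-\eta_k)=\infty$, the limit of $f_k$ is zero. Thus $F(x_*)=0$ by continuity, and $r_k\to0$ by (2.1).

Put $A\equiv F'(x_*)$ and choose $c>0$ with $\|Av\|\ge5c\|v\|$ for all $v$. As $s_k=e_{k+1}-e_k$, the definition of $r_k$ can be written

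$$Ae_{k+1}=r_k-[F(x_k)-Ae_k]-[F'(x_k)-A](e_{k+1}-e_k). \tag{3.2}$$

Take any sufficiently small $\delta>0$. If $\|e_k\|<\delta$, then the first bracket has norm at most $c\|e_k\|$, by the definition of $F'(x_*)$, and the second has norm at most $c$, by the continuity of $F'$. Then $5c\|e_{k+1}\|\le\|r_k\|+2c\|e_k\|+c\|e_{k+1}\|$, that is,

$$\|e_{k+1}\|\le\frac12\|e_k\|+\frac{\|r_k\|}{4c}. \tag{3.3}$$

From some index on, the last term is less than $\delta/2$, so that $\|e_k\|<\delta$ implies $\|e_{k+1}\|<\delta$. Since $x_*$ is a limit point, $\|e_k\|<\delta$ holds for some $k$ beyond that index, and hence for all later $k$. As $\delta$ can be arbitrarily small, $x_k\to x_*$. □

The argument after the first paragraph makes no reference to the algorithm. It therefore gives a criterion for arbitrary sequences.

**Corollary 3.2.** *Let $\{x_k\}$ be any sequence with a limit point $x_*$ at which $F(x_*)=0$ and $F'(x_*)$ is invertible. Then $x_k\to x_*$ if and only if $r_k\to0$.*

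*Proof.* Sufficiency was just shown. Conversely, if $x_k\to x_*$, then $F(x_k)\to0$, $s_k\to0$, and $F'(x_k)\to F'(x_*)$, so $r_k\to0$. □

*Remark.* In [5, Theorem 3.3] it is assumed that $f_k\to0$, that $\|r_k\|\le\eta f_k$ for a fixed $\eta$, and that $f_{k+1}\le f_k$. Corollary 3.2 contains that theorem and shows that the third assumption is unnecessary. (For an earlier nonmonotone extension of the theory, see Bonettini [2].) The proof of Theorem 3.1 also allows $\eta_k=1$, as is needed for [5, Corollary 3.6].

## 4. The two paradigm methods

We next consider methods that search for an acceptable level. At iteration $k$, they use an initial level $\bar\eta_k\in[0,1)$ and trial steps $\sigma_k(\eta)$ satisfying

$$\|F(x_k)+F'(x_k)\sigma_k(\eta)\|\le\eta f_k,\qquad\bar\eta_k\le\eta\le1. \tag{4.1}$$

Call a level $\eta\in[\bar\eta_k,1]$ *$\tau$-acceptable* at iteration $k$ if

$$\|F(x_k+\sigma_k(\eta))\|\le[1-\tau(1-\eta)]f_k.$$

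**Algorithms MR and TL** (minimum reduction and trust level methods [5]).

> Fix $x_0$, $t\in(0,1)$, and $0<\theta_{\min}<\theta_{\max}<1$. For $k=0,1,\ldots$:
>
> 1. Select $\bar\eta_k\in[0,1)$ and $\sigma_k$ satisfying (4.1), and start with $\eta=\bar\eta_k$.
> 2. As long as $\eta$ is not $t$-acceptable, reject it and multiply $1-\eta$ by some $\theta\in[\theta_{\min},\theta_{\max}]$.
> 3. Put $\eta_k=\eta$ and $x_{k+1}=x_k+\sigma_k(\eta_k)$.
>
> In Algorithm MR, $\bar\eta_k\le\eta_{\max}$ for a fixed $\eta_{\max}<1$.
>
> In Algorithm TL, $u\in[t,1)$ is fixed. One requires $\bar\eta_{k+1}\le\eta_k$ if $\eta_k$ is $u$-acceptable, and $\bar\eta_{k+1}\le1-\theta_{\min}(1-\eta_k)$ otherwise.

**Theorem 4.1** (global convergence of Algorithms MR and TL [5, Theorem 5.2]). *Let $\{x_k\}$ be an infinite sequence produced by either algorithm, and let $x_*$ be a limit point. Suppose that, for some constant $\Gamma>0$ and all $k$ with $x_k$ in some neighborhood of $x_*$,*

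$$\|\sigma_k(\eta)\|\le\Gamma(1-\eta)f_k,\qquad\bar\eta_k\le\eta\le1. \tag{4.2}$$

*Then $x_k\to x_*$, $\eta_k=\bar\eta_k$ for all large $k$, and $F(x_*)=0$.*

*Proof.* Put $p_k\equiv(1-\eta_k)f_k$. The accepted steps satisfy (2.2), which alone gives (3.1), so $\sum p_k<\infty$. Define

$$V_k\equiv\|e_k\|+\Gamma\sum_{j\ge k}p_j.$$

Since $x_*$ is a limit point, $\liminf V_k=0$. Whenever $V_k$ is below a fixed positive threshold, (4.2) gives $\|s_k\|\le\Gamma p_k$ and so $V_{k+1}\le V_k$. Hence $V_k\to0$, and $x_k\to x_*$.

For Algorithm MR, put $u\equiv t$. By the continuity of $F'$ and the mean value inequality, there is a $\delta>0$ such that

$$\|F(x+s)-F(x)-F'(x)s\|\le\frac{1-u}{\Gamma}\|s\|\quad\text{if }\|x-x_*\|<\delta\text{ and }\|s\|<\delta. \tag{4.3}$$

Let $k$ be so large that (4.2) holds, $\|e_k\|<\delta$, and $\Gamma p_k/\theta_{\min}<\delta$. Consider any $\eta\in[\bar\eta_k,1]$ with

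$$\theta_{\min}(1-\eta)\le1-\eta_k. \tag{4.4}$$

Then $\|\sigma_k(\eta)\|\le\Gamma p_k/\theta_{\min}<\delta$, so (4.1)–(4.3) give

$$\|F(x_k+\sigma_k(\eta))\|\le\eta f_k+(1-u)(1-\eta)f_k=[1-u(1-\eta)]f_k.$$

Thus $\eta$ is $u$-acceptable, and hence $t$-acceptable. If any level had been rejected at iteration $k$, the last one rejected would satisfy (4.4), a contradiction. Therefore $\eta_k=\bar\eta_k$.

It follows that $\eta_k$ is bounded away from one for large $k$. In Algorithm MR, $\eta_k\le\eta_{\max}$. In Algorithm TL, $\eta_k$ itself satisfies (4.4) and so is $u$-acceptable, whence $\eta_{k+1}=\bar\eta_{k+1}\le\eta_k<1$. In both cases $p_k\to0$ forces $f_k\to0$, and $F(x_*)=0$. □

*Remark.* The quantity $V_k$ expresses the familiar principle that iterates are captured when step length is controlled by descent; compare [5, Theorem 3.5] and Absil, Mahony, and Andrews [1]. The acceptance estimate and the use of the last rejected level come from [5, Lemma 5.1]. The saving lies in the order of the argument. Showing first that rejections cease makes it unnecessary to derive a lower bound on $1-\eta_k$ from the inner loop and carry it through an induction.

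## 5. The backtracking method

In backtracking, all trial steps are multiples of a single inexact Newton step.

**Algorithm INB** (inexact Newton backtracking method [5]).

> Run Algorithm MR, selecting at iteration $k$ a vector $\bar s_k$ with $\|F(x_k)+F'(x_k)\bar s_k\|\le\bar\eta_kf_k$ and taking
>
> $$\sigma_k(\eta)\equiv\lambda\bar s_k,\qquad\lambda\equiv\frac{1-\eta}{1-\bar\eta_k}.$$

Each rejection thus multiplies both the trial step and $1-\eta$ by $\theta$. Condition (4.1) holds because its left side is at most $(1-\lambda)f_k+\lambda\bar\eta_kf_k=\eta f_k$.

**Theorem 5.1** (global convergence of Algorithm INB [5, Theorem 6.1]). *Let $\{x_k\}$ be an infinite sequence produced by Algorithm INB, with a limit point $x_*$ at which $F'$ is invertible. Then $x_k\to x_*$, $F(x_*)=0$, and, for all large $k$, $\eta_k=\bar\eta_k$ and $s_k=\bar s_k$.*

*Proof.* Take $A$ and $c$ as in §3. For $x_k$ near $x_*$ we have $\|F'(x_k)-A\|\le c$, so

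$$4c\|\bar s_k\|\le\|F'(x_k)\bar s_k\|\le2f_k.$$

Hence (4.2) holds with $\Gamma\equiv1/[2c(1-\eta_{\max})]$, and Theorem 4.1 applies. □

## 6. Postview

Theorem 3.1 rests on two facts. Sufficient decrease, with $\sum(1-\eta_k)=\infty$, drives the linear residuals to zero. By (3.3), vanishing residuals confine the iterates to every small ball about a limit point at which $F$ vanishes and $F'$ is invertible.

Table 1 lists what each of the three proofs discussed in §1 uses once $F(x_k)\to0$ is known. All three use the differentiability of $F$ and the continuity of $F'$ at $x_*$. The proof in §3 applies each of these once, directly to a term of (3.2).

**Table 1.** *Ingredients of three proofs of Theorem 3.1.*

| Ingredient | Proof in [5] | Proof through [7] | Proof in §3 |
|---|---|---|---|
| Uniform invertibility of $F'(x)$ near $x_*$ | yes | yes | no |
| Bound on $\lVert s_k\rVert$ in terms of $f_k$ | yes | yes | no |
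| Error bound in terms of $F$, or isolation of the zero | yes | yes | no |
| Further use of the monotonicity of $f_k$ | yes | no | no |
| Extraction of a subsequence by compactness | no | yes | no |
| One-step error estimate (3.3) | no | no | yes |
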